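# Time Score Matching Is Efficient up to an Absolute Constant on Every Linear Exponential Family Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, how much information a linearly drifting exponential family carries about its differential parameter when its static part is unknown. The answer is an explicit integral involving the *overlap radius*, the length of time over which the distribution stays close to itself. It holds for every base measure, dimension and speed of drift, and it has an analogue for any number of equally spaced snapshots. Time score matching weighted by the squared overlap radius is always within a factor 120 of the semiparametric efficiency bound, with no isoperimetric assumption. Every fixed weight can lose an unbounded factor. We also give a convex pairwise objective that adapts to the radius without estimating it. We prove finite-sample error bounds for it in sparse models and over general function classes, together with lower bounds that hold around every path.

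## 1 Introduction

A distribution can be too complicated to learn even though it changes in a simple way. Williams et al. (2025) exploit this in exponential families. The time derivative of the log density is linear in the time derivative of the natural parameter, called the differential parameter. They estimate it by time score matching (Choi et al., 2022), without estimating the parameter itself. For linear drift, they give an error bound and a Gaussian approximation.

Their bounds are expressed through the curvature and gradient variance of one objective, with one weight function. This leaves three questions open. How hard is the estimation problem itself? How much information is lost by using only the time score? What does continuous observation gain over the two-sample setting of Liu et al. (2017) and Kim et al. (2021)? A large loss would not be surprising, since ordinary score matching can be very inefficient for multimodal distributions (Koehler et al., 2023).

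We answer all three questions for linear drift. Let $f$ be the sufficient statistic. Let $r(t)$ be the largest $h$ for which the distributions at times $t-h$ and $t+h$ have Hellinger affinity at least $e^{-1/2}$. We prove that the efficient information matrix $\mathbf I$ always satisfies

$$
\frac{2}{15}\int_0^1 r(t)^2\,\mathrm{Cov}_t(f)\,dt\;\preceq\;\mathbf I\;\preceq\;16\int_0^1 r(t)^2\,\mathrm{Cov}_t(f)\,dt,
$$

and that time score matching with weight $r^2$ retains at least the left side. The distributions may be discrete or multimodal, and the path may cross phase transitions. A second formula covers equally spaced snapshots, from two samples upward.

We then show that these formulas govern finite samples. A convex estimator reaches the usual sparse regression rate with effective sample size $n\int r^2$, and this sample size cannot be improved around any well-conditioned path. The same objective can select the sufficient statistics from an arbitrary finite class.

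## 2 Background

### 2.1 Differential Parameters

A *path* is a pair $(\nu,u)$, where $\nu$ is a $\sigma$-finite measure and $u$ is a real function. It defines the $\nu$-densities

$$
q_t(x)=\exp\{t\,u(x)-A(t)\},\qquad A(t)=\log\int e^{tu}\,d\nu,\qquad t\in[0,1]. \tag{1}
$$

The model analysed by Williams et al. (2025) has $\theta(t)=\theta(0)+t\alpha^*$. It corresponds to $u=\langle\alpha^*,f\rangle$ and $\nu(dx)=e^{\langle\theta(0),f(x)\rangle}dx$. Their estimator uses no information about $\nu$, and we treat $\nu$ as unknown and unrestricted.

Write $\mathbb E_t$ and $\mathrm{Var}_t$ for moments under $q_t$. The time score is $s_t=\partial_t\log q_t=u-A'(t)$, and its variance is $A''(t)$.

We observe $n$ independent pairs $(t_i,x_i)$ with $x_i\mid t_i\sim q_{t_i}$. In the *continuous design*, indexed by $m=\infty$, time is uniform on $[0,1]$. In the *snapshot design* with $1\le m<\infty$, time is uniform on $\{0,1/m,\dots,1\}$. The two-sample problem is the case $m=1$.

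### 2.2 Efficient Information

Perturb $u$ to $u+\varepsilon v$ and $\nu$ to $e^{-\varepsilon a}\nu$. The score for $\varepsilon$ is $tv-a-\mathbb E_t[tv-a]$. The efficient information in the direction $v$ is therefore

$$
I_m(v)=\inf_{a,b}\ \mathbb E\big[(t\,v(x)-a(x)-b(t))^2\big], \tag{2}
$$

where $a$ and $b$ range over square-integrable functions. We write $I=I_\infty$.

Given features $f=(f_1,\dots,f_k)$, bold letters denote the matrices of quadratic forms. For example, $\Delta^\top\mathbf I_m\Delta=I_m(\langle\Delta,f\rangle)$. No regular estimator of $\alpha^*$ has asymptotic covariance below $\mathbf I_m^{-1}$ (van der Vaart, 1998, Chapter 25).

Suppose a square-integrable estimating function $\psi(t,x)$ satisfies $\mathbb E[\psi\mid x]=\mathbb E[\psi\mid t]=0$. By Cauchy–Schwarz,

$$
\frac{\mathbb E[t\,v\,\psi]^2}{\mathbb E[\psi^2]}\le I_m(v). \tag{3}
$$

The left side is the inverse sandwich variance of $\psi$ in the direction $v$. We call it the information *retained* by $\psi$.

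## 3 Formulation and Motivation

### 3.1 Conditioning on the Sample

For each fixed $x$, the function $t\mapsto q_t(x)$ is log-concave, because $A$ is convex. Time score matching is score matching for the conditional law of $t$ given $x$. It thus always works with a one-dimensional log-concave distribution, however complicated $q_t$ is as a function of $x$.

There is one such distribution for every $x$, and their locations and widths vary. We need a single weight $g(t)$ that suits all of them.

### 3.2 The Overlap Radius

**Assumption 3.1.** $A$ is finite on an open interval containing $[0,1]$. Every direction $v$ considered satisfies $\int v^2e^{tu}d\nu<\infty$ on such an interval.

This assumption is in force throughout. It justifies differentiation under the integral and enters no constant.

For $0\le h\le t\wedge(1-t)$, define

$$
J(t,h)=A(t+h)+A(t-h)-2A(t)=-2\log\int\sqrt{q_{t-h}\,q_{t+h}}\,d\nu .
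$$

The *overlap radius* is

$$
r(t)=\max\{h\le t\wedge(1-t):\ J(t,h)\le1\}.
$$

Our results are stated in terms of

$$
G(v)=\int_0^1r(t)^2\,\mathrm{Var}_t(v)\,dt,\qquad \rho=\int_0^1r(t)^2\,dt .
$$

Thus $G(\tilde u-u)/\rho$ is the mean squared error of the time score of a candidate $\tilde u$, when time is drawn with density $r^2/\rho$.

Let $\ell=\int_0^1\sqrt{A''}$ be the Fisher length of the path, and let $\mathrm{osc}(v)=\sup v-\inf v$.

**Proposition 3.2.** For every path, the following hold.

1. $r$ is 1-Lipschitz, positive on $(0,1)$, and zero at $0$ and $1$.
2. $r^2A''\le e-1$. Also $J(t,h)\le(e-1)h^2/r(t)^2$ for $0<h\le r(t)$.
3. $J(t,h)\ge h/r(t)$ for $r(t)<h\le t\wedge(1-t)$.
4. $\rho\ge 1/\{256(1+\ell)^2\}$, and $\ell^2\le\mathrm{osc}(u)$.

The proof is in Appendix B.

## 4 Estimators of Differential Parameters

### 4.1 Time Score Matching

Let $g\ge0$ be Lipschitz with $g(0)=g(1)=0$. Model the time score by $\tilde s=\tilde u-\mathbb E_t\tilde u$. After integration by parts, the time score matching loss is $g\tilde s^2+2\partial_t(g\tilde s)$. Half its derivative at the truth, in the direction $v$, is

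$$
\psi^g_v=w\,s_t+\partial_tw=\frac{\partial_t(wq_t)}{q_t},\qquad w=g(t)\,(v-\mathbb E_tv). \tag{4}
$$

We study this estimating function with exact centering. The version of Williams et al. (2025) has $g=t(1-t)$ and adds the term $\partial_t(g\,\mathbb E_tv)$. That term depends on $t$ alone, so it can only increase the variance.

### 4.2 Telescoping Logistic Regression

In the snapshot design, write $q_l$ for $q_{l/m}$. For $l=1,\dots,m$, define

$$
o_l=\frac{q_{l-1}q_l}{q_{l-1}+q_l},\qquad
\gamma_l=\frac{\int v\,o_l\,d\nu}{\int o_l\,d\nu},\qquad
O_l(v)=\int(v-\gamma_l)^2o_l\,d\nu,
$$

$$
R_l=1+m\min\{r(\tfrac{l-1}m),\,r(\tfrac lm)\}.
$$

Following Rhodes et al. (2020), classify snapshot $l-1$ against snapshot $l$ by logistic regression. Use the logit $\tilde u/m$ plus a free intercept for each $l$, and give the $l$-th loss the weight $R_l^2$. After the intercepts are profiled out, the estimating function is proportional to

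$$
\psi^{(m)}_v(l/m,x)=\frac{o_{l+1}w_{l+1}-o_lw_l}{q_l},\qquad w_l=R_l^2(v-\gamma_l), \tag{5}
$$

where the terms $o_0w_0$ and $o_{m+1}w_{m+1}$ are zero.

### 4.3 A Pairwise Objective That Adapts to the Radius

The radius $r$ and the means $\mathbb E_tv$ are unknown. For the continuous design, we propose an objective that needs neither. With $\varphi(z)=\log\{(1+e^{-z})/2\}$, set

$$
\hat{\mathcal L}(\tilde u)=\binom n2^{-1}\sum_{i<j}\frac{\varphi\big((t_i-t_j)\{\tilde u(x_i)-\tilde u(x_j)\}\big)}{|t_i-t_j|}. \tag{6}
$$

This objective is convex and has no bandwidth. Its numerators form the pairwise likelihood of Liang and Qin (2000). The new element is the division by the time gap.

To see why this helps, note that a pair with a small gap $h$ contributes an excess risk of about $(h/4)\mathrm{Var}_t(\tilde u-u)$. Once $h$ exceeds the overlap radius, the logistic loss flattens and the contribution decays. Integrating over $h$ then suggests the weight $r(t)^2$. Lemma E.1 makes this precise.

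For sparse models we use

$$
\hat\alpha\in\arg\min_\alpha\ \hat{\mathcal L}(\langle\alpha,f\rangle)+\lambda\|\alpha\|_1. \tag{7}
$$

## 5 Theoretical Analysis

Throughout, $c$ and $C$ denote positive absolute constants. Appendix A lists the standard results that we use.

### 5.1 Information in Continuous Time

**Theorem 5.1.** For every path and every direction $v$,

$$
\tfrac2{15}\,G(v)\le I(v)\le16\,G(v).
$$

With $g=r^2$, the estimating function (4) satisfies $\mathbb E[tv\psi_v^g]=-G(v)$ and $\mathbb E[(\psi_v^g)^2]\le\frac{15}2G(v)$. Consequently, whenever $\mathbf I$ is invertible, the sandwich covariance of time score matching with weight $r^2$ is at most $120\,\mathbf I^{-1}$.

The proof is in Appendix C.

**Remarks.** The bound holds in all directions at once, and the same weight works for every choice of features. Comparing distant times can never gain more than a constant factor over the time score.

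The weight must depend on the path (Section 7.2). Away from the endpoints, and where $A''$ is nearly constant over the overlap window, $r^2$ is close to $1/A''$.

### 5.2 Information in Snapshots

Define $G_\infty=G$ and

$$
G_m(v)=\frac1{m+1}\sum_{l=1}^m\Big(\frac{R_l}m\Big)^2O_l(v).
$$

**Theorem 5.2.** For every path, every direction $v$ and every $1\le m<\infty$,

$$
\tfrac1{200}\,G_m(v)\le I_m(v)\le200\,G_m(v).
$$

The telescoping estimating function (5) retains information at least $G_m(v)/200$.

**Corollary 5.3.** For every path, every direction $v$ and every $1\le m<\infty$,

$$
I_m(v)\le C\,I(v)\qquad\text{and}\qquad I(v)\ge\frac{c}{(1+\ell)^2}\min_t\mathrm{Var}_t(v).
$$

If $A''\ge L^2>0$ on $[0,1]$, then

$$
I_m(v)\le100\Big(\frac1m+\frac1L\Big)^2e^{-L^2/(8m^2)}\max_t\mathrm{Var}_t(v).
$$

Both proofs are in Appendix D.

**Remarks.** Continuous sampling is never worse than a grid by more than a constant factor, and it can be exponentially better. The bound on $I_m$ concerns the experiment itself. The failure of two-sample methods on distant distributions, known as the density chasm, therefore cannot be repaired by a better regular estimator when $\nu$ is unrestricted.

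### 5.3 Finite-sample Estimation Error of the Pairwise Objective

This subsection uses the continuous design.

**Assumption 5.4.** We have $u=\langle\alpha^*,f\rangle$ with $\|f(x)\|_\infty\le1$, and $\alpha^*$ is supported in a nonempty set $S$. For some $\kappa>0$,

$$
\Delta^\top\mathbf G\Delta\ge\kappa\rho\|\Delta\|_2^2\quad\text{whenever }\|\Delta_{S^c}\|_1\le3\|\Delta_S\|_1 .
$$

The last condition holds if each $\mathrm{Cov}_t(f)$ has restricted eigenvalue at least $\kappa$.

**Theorem 5.5.** Suppose Assumption 5.4 holds. Let $\delta\in(0,1)$ and $y=\log(8k^2/\delta)$. There is an absolute constant $C_0$ such that, if

$$
C_0\sqrt{\rho y/n}\le\lambda\le\frac{\kappa\rho}{C_0|S|},
$$

then $\|\hat\alpha-\alpha^*\|_2\le C\lambda\sqrt{|S|}/(\kappa\rho)$ with probability at least $1-\delta$. In particular, if $n\rho\ge C_0^4|S|^2y/\kappa^2$, the smallest permitted $\lambda$ gives

$$
\|\hat\alpha-\alpha^*\|_2\le\frac C\kappa\sqrt{\frac{|S|\,y}{n\rho}}.
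$$

For a fixed path with $\mathbf I$ invertible, the estimator with $\lambda=0$ is asymptotically normal, with asymptotic covariance at most $C\,\mathbf I^{-1}$.

The next result does not need prespecified features.

**Theorem 5.6.** Let $B\ge1$, and let $\mathcal U$ be any finite class of functions with $\mathrm{osc}(\tilde u-u)\le B$ for all $\tilde u\in\mathcal U$. Let $\bar u\in\mathcal U$ satisfy $\mathrm{osc}(\bar u-u)\le1$. With probability at least $1-\delta$, every minimizer $\hat u$ of (6) over $\mathcal U$ satisfies

$$
G(\hat u-u)\le C\Big\{B\,G(\bar u-u)+B^2\,\frac{\log(8|\mathcal U|/\delta)}n\Big\}.
$$

Both proofs are in Appendix E.

**Remarks.** The effective sample size is $n\rho$. Under Assumption 5.4, Proposition 3.2 gives $1/\rho\le C(1+\|\alpha^*\|_1)$. No term is exponential in the size of the change.

For example, take an Ising model with an arbitrary dense interaction matrix, in which $|S|$ couplings each change by one unit. Suppose each $\mathrm{Cov}_t(f)$ has restricted eigenvalue at least $\kappa$. Theorem 5.5 then applies once $n\ge C|S|^3y/\kappa^2$. By Corollary 5.3, the two endpoints carry information about each coupling that is exponentially small in $\kappa|S|$.

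In Theorem 5.6, $\mathcal U$ may be a sup-norm net of a class of neural networks, or of a union of candidate exponential families. This gives a statistical guarantee for selecting the sufficient statistics, a problem raised by Williams et al. (2025).

### 5.4 Finite-sample Lower Bounds around Every Path

Let $P$ be the law of one observation from $(\nu,u)$.

**Theorem 5.7.** Fix any path and any $1\le m\le\infty$.

1. For every $v$ with $\mathrm{osc}(v)\le1$, there is a base measure $\nu_v$ such that the law $P_v$ of one observation from $(\nu_v,u+v)$ satisfies
$$
e^{-2}\le\frac{dP_v}{dP}\le e^2,\qquad \mathrm{KL}(P_v\|P)\le C\,G_m(v).
$$
Suppose $N\ge3$ such directions satisfy $G_m(v_i)\le c(\log N)/n$. Then every procedure that identifies $i$ from $n$ observations of $P_{v_i}$ errs with probability at least $1/4$ for some $i$.

2. Let $m=\infty$, $u=\langle\alpha^*,f\rangle$, $\|f(x)\|_\infty\le1$ and $1\le|S|\le k/8$. Suppose that $\Delta^\top\mathbf G\Delta\le\Lambda\rho\|\Delta\|_2^2$ for all $|S|$-sparse $\Delta$, and that $\Lambda n\rho\ge|S|^2\log k$. For every estimator $\check\alpha$, there is an $|S|$-sparse $\Delta$ with $\|\Delta\|_1\le1/2$ such that, under $P_{\langle\Delta,f\rangle}$ and with probability at least $1/4$,
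$$
\|\check\alpha-(\alpha^*+\Delta)\|_2\ge c\sqrt{\frac{|S|\log(k/|S|)}{\Lambda\,n\rho}} .
$$

The proof is in Appendix F.

**Remarks.** Part 2 matches Theorem 5.5 when $\kappa$ and $\Lambda$ are of constant order and $|S|\le k^{1-c}$. Part 1 gives the same scale $(\log N)/n$ as Theorem 5.6 with $B$ of constant order.

The alternatives are about as hard as the original path. By (2), the bound on $dP_v/dP$ and Theorem 5.1, their forms $G$ agree with the original one up to absolute factors. The same holds for $\rho$, which equals $G(v)$ when $v$ is an independent random sign appended to $x$.

## 6 Related Works

### 6.1 Score Matching and Estimation along Paths

Koehler et al. (2023) relate the efficiency of score matching to isoperimetric constants of the data distribution. Qin and Risteski (2024) extend this to generalized and tempered scores. We take from these works the idea that a Poincaré-type inequality controls efficiency. Their benchmark is parametric maximum likelihood, while ours leaves $\nu$ unknown. In our setting the required inequality holds on every path.

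Chehab et al. (2023) prove that geometric annealing reduces the error of estimators of a *normalizing constant* from exponential to polynomial. In their problem $u$ is known. Yu et al. (2025) give asymptotic error bounds for conditional time score matching, and propose inverse-variance weights as a design heuristic. Theorem 5.1 proves near-optimality for a related weight.

Chen et al. (2026) use the overlaps $o_l$ to describe the curvature of a telescoping loss, and compare weightings by that curvature. Theorem 5.2 also controls the variance, including the correlation between adjacent classifiers, and compares with all regular estimators.

The quantity $J$ appears in cooling schedules for partition functions (Huber, 2015), which build on Štefankovič et al. (2009). We know of no earlier two-sided formula for (2) with absolute constants that covers all paths and all $m$.

### 6.2 Semiparametric Models with an Unknown Base Measure

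Model (1) is a semiparametric odds ratio model (Chen, 2007), closely related to the proportional likelihood ratio model (Luo and Tsai, 2012; Goldberg and Gorfine, 2019). The projection (2) is standard in that literature. Exactly efficient estimators are known in fixed dimension under regularity conditions.

Ning et al. (2017) analyse the unweighted pairwise likelihood in high dimensions, under conditions on the Hessian of that loss. For (6), we bound both the Hessian and the gradient variance by the efficient information itself. This is what allows a matching lower bound around each path.

Our tools are classical. We use weighted Hardy inequalities (Muckenhoupt, 1972; Miclo, 1999) and Bochner-type identities (see Caputo et al., 2009, for discrete versions). We also use self-concordance of the logistic loss (Bach, 2010) and the lasso argument of Bickel et al. (2009).

## 7 Worked Examples

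### 7.1 How Many Snapshots Are Needed

Let $q_t=\mathcal N(t\alpha^*,\mathrm{Id})$ with $L=\|\alpha^*\|_2\ge1$. Let $v$ be a unit linear function orthogonal to $\alpha^*$. Then $r(t)=\min\{t,1-t,1/L\}$. Also $O_l(v)=\int o_l\,d\nu$, which is within a factor 2 of $\int\min(q_{l-1},q_l)\,d\nu=2\Phi(-L/2m)$. Here $\Phi$ is the standard normal distribution function. Theorems 5.1 and 5.2 give

$$
I(v)\asymp L^{-2},\qquad I_m(v)\asymp\Big(\frac1m+\frac1L\Big)^2\Phi\Big(-\frac L{2m}\Big).
$$

A number of snapshots of order $L$ is thus necessary and sufficient to match continuous sampling up to a constant.

### 7.2 Every Fixed Weight Fails on Some Path

Fix a weight $g$ and a time $t_0$ with $g(t_0)>0$. On $\{0,1\}\times\{\pm1\}$, take $\nu(x)=e^{-Lt_0x_1}$, $u=Lx_1$ and $v=x_2$. The first coordinate switches sharply at $t_0$.

Here $A''(t)=L^2/\{4\cosh^2(L(t-t_0)/2)\}$, so $\ell\le\pi$. Corollary 5.3 gives $I(v)\ge c$ for all $L$. By (9) below, time score matching retains

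$$
\frac{(\int g)^2}{\int(g'^2+A''g^2)}\sim\frac{(\int g)^2}{L\,g(t_0)^2}\longrightarrow0\qquad(L\to\infty).
$$

This applies in particular to $g=t(1-t)$.

### 7.3 Linear Drift Cannot Be Dropped

Let $q_t=\mathcal N(L(t-\frac12)^2,1)\otimes\mathrm{Unif}\{\pm1\}$, a path that retraces itself, and let $v=x_2$. By symmetry, $(t-\frac12)x_2$ is orthogonal to all functions of $x$ and all functions of $t$. Hence (2) equals $1/12$.

For any weight $g$, the function $\psi$ in (4) has $\mathbb E[tv\psi]=-\int g$ and

$$
\mathbb E\psi^2=\int\{g'^2+4L^2(t-\tfrac12)^2g^2\}\ge-4L\int(t-\tfrac12)gg'=2L\int g^2 .
$$

So no weight retains more than $1/(2L)$.

## 8 Limitations and Future Works

The formulas are exact only up to constants. We have not optimized them, and those for the pairwise objective are large. The estimating functions (4) and (5) use population quantities, and our finite-sample upper bounds cover only the continuous design.

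Theorem 5.5 needs $n\rho$ to be at least of order $|S|^2\log k$, and its best $\lambda$ depends on $\rho$. Theorem 5.6 makes no computational claim. The lower bounds treat $\nu$ as unrestricted, so a small parametric model for $\nu$ may allow better estimates.

The main open problem is a formula for curved paths. Section 7.3 shows that it must include comparisons between distant times at which the path revisits the same distributions.

## References

- Arcones, M. A. (1995). A Bernstein-type inequality for U-statistics and U-processes. *Statist. Probab. Lett.* 22.
- Bach, F. (2010). Self-concordant analysis for logistic regression. *Electron. J. Stat.* 4.
- Bickel, P., Ritov, Y. and Tsybakov, A. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37.
- Caputo, P., Dai Pra, P. and Posta, G. (2009). Convex entropy decay via the Bochner–Bakry–Emery approach. *Ann. Inst. H. Poincaré Probab. Statist.* 45.
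- Chehab, O., Hyvärinen, A. and Risteski, A. (2023). Provable benefits of annealing for estimating normalizing constants. *NeurIPS*. arXiv:2310.03902.
- Chen, H. Y. (2007). A semiparametric odds ratio model for measuring association. *Biometrics* 63.
- Chen, W., English, E., Wu, Y., Yang, J. and Zeng, D. (2026). Tensor compression and mixture-of-paths sampling for density ratio estimation under weak overlap. arXiv:2612.48405.
- Choi, K., Meng, C., Song, Y. and Ermon, S. (2022). Density ratio estimation via infinitesimal classification. *AISTATS*.
- Goldberg, Y. and Gorfine, M. (2019). Semiparametric analysis of the proportional likelihood ratio model and omnibus estimation procedure. arXiv:1906.00723.
- Huber, M. (2015). Approximation algorithms for the normalizing constant of Gibbs distributions. *Ann. Appl. Probab.* 25.
- Kim, B., Liu, S. and Kolar, M. (2021). Two-sample inference for high-dimensional Markov networks. *J. R. Stat. Soc. B* 83.
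- Koehler, F., Heckett, A. and Risteski, A. (2023). Statistical efficiency of score matching: the view from isoperimetry. *ICLR*.
- Liang, K.-Y. and Qin, J. (2000). Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. *J. R. Stat. Soc. B* 62.
- Liu, S., Suzuki, T., Relator, R., Sese, J., Sugiyama, M. and Fukumizu, K. (2017). Support consistency of direct sparse-change learning in Markov networks. *Ann. Statist.* 45.
- Luo, X. and Tsai, W. Y. (2012). A proportional likelihood ratio model. *Biometrika* 99.
- Miclo, L. (1999). An example of application of discrete Hardy's inequalities. *Markov Process. Related Fields* 5.
- Muckenhoupt, B. (1972). Hardy's inequality with weights. *Studia Math.* 44.
- Ning, Y., Zhao, T. and Liu, H. (2017). A likelihood ratio framework for high-dimensional semiparametric regression. *Ann. Statist.* 45.
- Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory* 7.
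- Qin, Y. and Risteski, A. (2024). Fit like you sample: sample-efficient generalized score matching from fast mixing diffusions. *COLT*.
- Rhodes, B., Xu, K. and Gutmann, M. (2020). Telescoping density-ratio estimation. *NeurIPS*.
- Rigollet, P. and Hütter, J.-C. (2023). *High-Dimensional Statistics*. Lecture notes.
- Štefankovič, D., Vempala, S. and Vigoda, E. (2009). Adaptive simulated annealing: a near-optimal connection between sampling and counting. *J. ACM* 56.
- Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press.
- van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
- Williams, D. J., Wang, L., Ying, Q., Liu, S. and Kolar, M. (2025). High-dimensional differential parameter inference in exponential family using time score matching. *AISTATS*. arXiv:2410.10637.
- Yu, H., Klami, A., Hyvärinen, A., Korba, A. and Chehab, O. (2025). Density ratio estimation with conditional probability paths. *ICML*. arXiv:2502.02300.

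## A Notations and Standard Results

For two points $x,x'$, write $Dv=v(x)-v(x')$. The symbol $\mathbb E_t^{\otimes2}$ denotes expectation over independent $x,x'\sim q_t$. For a symmetric kernel $K$ of two observations, $U_nK$ is its average over all pairs in the sample. We use four standard results.

**(F1) Bernstein's inequality for U-statistics** (Arcones, 1995). Let $|K|\le b$, and let $\zeta$ be the variance of the conditional mean of $K$ given one observation. For $y\ge1$, with probability at least $1-4e^{-y}$,
$$
|U_nK-\mathbb EK|\le C\big(\sqrt{\zeta y/n}+by/n\big).
$$

**(F2) Maximal inequality** (Stein, 1970, Chapters I and III). Let $0\le\eta\in L^2(\mathbb R)$ have centered Hardy–Littlewood maximal function $\eta^*$. Then $\|\eta^*\|_2\le C\|\eta\|_2$, and $\int\eta(t)e^{-|t-y|/b}dt\le2b\,\eta^*(y)$ for all $b>0$.

**(F3) Fano's inequality.** For any laws $P,P_1,\dots,P_N$, every test based on $n$ observations has maximal error probability at least
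$$
1-\frac{n\max_i\mathrm{KL}(P_i\|P)+\log2}{\log N}.
$$

**(F4) Sparse packing** (Rigollet and Hütter, 2023, Chapter 4). For $1\le j\le k/8$, there are $N\ge3$ vectors in $\{0,1\}^k$, each with $j$ ones, whose pairwise Hamming distances are at least $j/2$, with $\log N\ge cj\log(k/j)$. Vectors with disjoint supports ensure $N\ge3$.

## B Proof of Proposition 3.2

**Part 1.** We have $J(t,h)=\int(h-|y-t|)_+A''(y)\,dy$. Suppose $h'=r(t)-|t-t'|\ge0$. Then $h'\le t'\wedge(1-t')$, and the formula gives $J(t',h')\le J(t,r(t))\le1$. Hence $r(t')\ge r(t)-|t-t'|$. The other claims follow from the definition and the continuity of $J$.

**Part 2.** By direct calculation and symmetry,
$$
e^{J(t,h)}=\mathbb E_t^{\otimes2}e^{hDu}=\mathbb E_t^{\otimes2}\cosh(hDu).
$$
So $(e^{J(t,h)}-1)/h^2$ is nondecreasing in $h$ and tends to $A''(t)$ as $h\to0$. At $h=r(t)$ it is at most $(e-1)/r(t)^2$. Both claims follow, using $J\le e^J-1$.

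**Part 3.** In this case $J(t,r(t))=1$. The function $J(t,\cdot)$ is convex and vanishes at zero.

**Part 4.** Let $\epsilon=1/\{8(1+\ell)\}$. Suppose $t\in[\frac14,\frac34]$ and $r=r(t)<\epsilon$. Then $J(t,r)=1$, so
$$
\|\sqrt{q_{t+r}}-\sqrt{q_{t-r}}\|_{L^2(\nu)}=(2-2e^{-1/2})^{1/2}>\tfrac12 .
$$
Since $\|\partial_t\sqrt{q_t}\|_{L^2(\nu)}=\frac12\sqrt{A''(t)}$, it follows that $\int_{t-\epsilon}^{t+\epsilon}\sqrt{A''}\ge1$. By Fubini's theorem, the set of such $t$ has measure at most $2\epsilon\ell\le\frac14$. Therefore $\rho\ge\epsilon^2/4$.

Finally, $\ell^2\le\int_0^1A''=\mathbb E_1u-\mathbb E_0u\le\mathrm{osc}(u)$. ∎

## C Proof of Theorem 5.1

### C.1 The Upper Bound

Define the Mills ratio of time given the sample by

$$
M(t,x)=\frac1{q_t(x)}\min\Big\{\int_0^tq_y(x)\,dy,\ \int_t^1q_y(x)\,dy\Big\}.
$$

**Lemma C.1.** For all $t$ and $x$, $M(t,x)\le\min\{2r(t),\,1/|s_t(x)|\}$.

*Proof.* We may take $0<t<1$. Write $r=r(t)$ and $s=s_t(x)$. Log-concavity gives $q_{t+y}(x)\le q_t(x)e^{sy}$. Integrating over the side where $sy\le0$ gives $M\le1/|s|$. It remains to prove $M\le2r$ when $|s|<1/(2r)$.

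Put $F(y)=\log\{q_{t+ry}(x)/q_t(x)\}$. This function is concave, $F(0)=0$, and $F(y)\le|y|/2$. If $r=t\wedge(1-t)$, integrating toward the nearer endpoint gives $M\le r\int_0^1e^{y/2}dy<2r$.

Otherwise $F(1)+F(-1)=-J(t,r)=-1$. By symmetry, assume $F(1)\le-\frac12$. Concavity gives $\beta:=-F'(1)\ge\frac12$ and
$$
F(y)\le\min\{y/2,\ -\tfrac12-\beta(y-1)\}\qquad(y\ge0).
$$
The two lines meet at $y_0=(2\beta-1)/(2\beta+1)\in[0,1)$. Hence
$$
\frac Mr\le2(e^{y_0/2}-1)+\frac{e^{y_0/2}}\beta=\frac{4e^{y_0/2}}{1+y_0}-2\le2,
$$
because $e^{y/2}\le1+y$ on $[0,1]$. ∎

Let $\tau(x)$ be the median of $t$ given $x$. For a bounded measurable function $\gamma$ on $[0,1]$, set

$$
\chi(t,x)=\int_{\tau(x)}^t\{v(x)-\gamma(y)\}\,dy .
$$

Then $\chi=tv-a-b$, with $b(t)=\int_0^t\gamma$ and $a=\tau v-b(\tau)$.

Fix $x$. For $t\ge\tau$ we have $\int_t^1q_y\,dy=Mq_t$. Integration by parts and Cauchy–Schwarz give

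$$
\int_\tau^1\chi^2q_t\,dt=2\int_\tau^1\chi\,(v-\gamma)\,Mq_t\,dt
\le2\Big(\int_\tau^1\chi^2q_t\,dt\Big)^{1/2}\Big(\int_\tau^1M^2(v-\gamma)^2q_t\,dt\Big)^{1/2}.
$$

The same inequality holds on $[0,\tau]$. Integrating over $x$, we obtain

$$
I(v)\le\mathbb E\chi^2\le4\int_0^1\mathbb E_t\big[M^2\,(v-\gamma(t))^2\big]dt. \tag{8}
$$

Take $\gamma(t)=\mathbb E_tv$. Lemma C.1 then gives $I(v)\le\mathbb E\chi^2\le16G(v)$.

### C.2 The Lower Bound

Let $\psi=\psi_v^g$ and $\mu(t)=\mathbb E_tv$, and recall that $\psi q_t=\partial_t(wq_t)$. Since $w$ vanishes at $t=0$ and $t=1$, we have $\mathbb E[\psi\mid x]=0$. Since $\int wq_t\,d\nu=0$ for all $t$, we have $\mathbb E[\psi\mid t]=0$. Integration by parts gives $\mathbb E[tv\psi]=-\mathbb E[vw]$.

Because $\partial_ts_t=-A''$, we also have
$$
\partial_t(w^2s_tq_t)=\{2ws_t\,\partial_tw+w^2s_t^2-A''w^2\}\,q_t .
$$
The left side integrates to zero over $t$. Hence $\mathbb E\psi^2=\mathbb E[(\partial_tw)^2+A''w^2]$. Substituting $\partial_tw=g'(v-\mu)-g\mu'$ yields

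$$
\mathbb E[tv\psi]=-\int_0^1 g\,\mathrm{Var}_t(v)\,dt,\qquad
\mathbb E\psi^2=\int_0^1\big\{(g'^2+A''g^2)\mathrm{Var}_t(v)+g^2\mu'^2\big\}dt. \tag{9}
$$

Now $\mu'^2=\mathrm{Cov}_t(v,u)^2\le A''\,\mathrm{Var}_t(v)$. For $g=r^2$, Proposition 3.2 gives $g'^2\le4g$ almost everywhere and $A''g\le e-1$. Therefore
$$
\mathbb E\psi^2\le(2+2e)\,G(v)\le\tfrac{15}2G(v).
$$
Inequality (3) gives $I(v)\ge\frac2{15}G(v)$.

In a linear model, the sandwich covariance is $\mathbf G^{-1}\mathbf V\mathbf G^{-1}$, where $\mathbf V$ is the covariance of the estimating function. We have shown that $\mathbf V\preceq\frac{15}2\mathbf G$ and $\mathbf I\preceq16\mathbf G$. So the sandwich covariance is at most $\frac{15}2\mathbf G^{-1}\preceq120\,\mathbf I^{-1}$. ∎

## D Proofs of Theorem 5.2 and Corollary 5.3

Write $\varrho_l=m\,r(l/m)$. Since $r$ is 1-Lipschitz, both $R_l$ and $R_{l+1}$ lie in $[\varrho_l,\varrho_l+1]$ whenever they are defined.

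### D.1 The Upper Bound

Fix $x$, and let $T_l=\min\{\sum_{j<l}q_j,\ \sum_{j\ge l}q_j\}$. We claim that

$$
T_l\le5R_l\min(q_{l-1},q_l). \tag{10}
$$

By symmetry, assume $q_l\le q_{l-1}$. If $q_l\le q_{l-1}/2$, log-concavity gives $\sum_{j\ge l}q_j\le2q_l$, which suffices.

Otherwise log-concavity gives $q_{j+1}\ge q_j/2$ for all $j<l$, and so $q_t\ge q_j/2$ on $[j/m,(j+1)/m]$. Also $q_t$ is nonincreasing on $[l/m,1]$. Thus
$$
\sum_{j<l}q_j\le2m\int_0^{l/m}q_t\,dt,\qquad \sum_{j\ge l}q_j\le q_l+m\int_{l/m}^1q_t\,dt .
$$
Lemma C.1 now gives $T_l\le q_l(1+4\varrho_l)\le5R_lq_l$. This proves (10).

Let $\tau(x)$ be the smallest median index of the weights $q_0(x),\dots,q_m(x)$. Define $\chi_\tau=0$ and $\chi_l-\chi_{l-1}=d_l:=(v-\gamma_l)/m$. Then $\chi$ has the form $tv-a(x)-b(t)$. Summation by parts gives
$$
\sum_{l>\tau}\chi_l^2q_l=\sum_{l>\tau}T_l(\chi_l^2-\chi_{l-1}^2)\le2\sum_{l>\tau}T_l\chi_ld_l .
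$$
By Cauchy–Schwarz, the left side is at most $4\sum_{l>\tau}T_l^2d_l^2/q_l$. The indices below $\tau$ are treated symmetrically. Using (10) and $\min(q_{l-1},q_l)\le2o_l$, we get
$$
\sum_l\chi_l^2q_l\le200\sum_lR_l^2\,o_l\,d_l^2 .
$$
Integrate over $x$ and divide by $m+1$ to obtain $I_m(v)\le\mathbb E\chi^2\le200\,G_m(v)$.

### D.2 The Lower Bound

All integrals in this subsection are against $\nu$. Let $\psi$ be given by (5). Put $g_l=R_l^2$, $O_l=O_l(v)$ and $W=\sum_lg_lO_l$.

The numerators in (5) telescope, and $\int o_lw_l=0$. Hence $\mathbb E[\psi\mid x]=\mathbb E[\psi\mid t]=0$. Summation by parts gives $\mathbb E[tv\psi]=-W/\{m(m+1)\}$. By (3), it suffices to prove that
$$
V:=(m+1)\,\mathbb E\psi^2\le200W.
$$

Let $p_l=q_l/(q_{l-1}+q_l)$, with $p_0=1$ and $p_{m+1}=0$. For $1\le l<m$, let
$$
\omega_l=\frac{o_lo_{l+1}}{q_l}=o_l\,p_{l+1}=o_{l+1}(1-p_l),\qquad J_l=J(l/m,1/m).
$$
Since $o_l^2(1/q_{l-1}+1/q_l)=o_l$, expanding the square gives $V=\sum_l\int o_lw_l^2-2\sum_l\int\omega_lw_lw_{l+1}$. This rearranges to

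$$
V=\sum_{l=1}^m\int o_l\,(p_{l-1}-p_{l+1})\,w_l^2+\sum_{l=1}^{m-1}\int\omega_l\,(w_{l+1}-w_l)^2 . \tag{11}
$$

**The first sum.** We show that $p_{l-1}-p_{l+1}\le4/g_l$. This is immediate if $R_l\le2$. Otherwise $\varrho_{l-1},\varrho_l\ge R_l-1>1$, so $2\le l\le m-1$. The logits of $p_{l-1}$ and $p_{l+1}$ differ by $J_{l-1}+J_l$. By Proposition 3.2(2),
$$
p_{l-1}-p_{l+1}\le\frac{J_{l-1}+J_l}4\le\frac1{(R_l-1)^2}\le\frac4{g_l}.
$$
So the first sum in (11) is at most $4W$.

**The second sum.** We bound its $l$-th term by $95(g_lO_l+g_{l+1}O_{l+1})$. Note that $\omega_l\le\min(o_l,o_{l+1})$. If $\varrho_l<1$, then $g_l,g_{l+1}\le4$, and the bound holds with 8 in place of 95.

Suppose now that $\varrho_l\ge1$, so that $J_l\le\min\{1,2/\varrho_l^2\}$. Put $\Omega_l=\int\omega_l$. We have
$$
\frac{\omega_l}{q_l}=\frac{e^{-J_l}}{(1+q_{l-1}/q_l)(1+q_{l+1}/q_l)},
\qquad \int q_l\log\Big(1+\frac{q_{l\pm1}}{q_l}\Big)\le\log2 .
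$$
Jensen's inequality therefore gives $\Omega_l\ge e^{-J_l}/4\ge1/(4e)$.

Since $\int o_l(v-\gamma_l)=0$ for every $l$,
$$
\Omega_l(\gamma_{l+1}-\gamma_l)=\int o_l\,(p_{l+1}-\tfrac12)(v-\gamma_l)+\int o_{l+1}(p_l-\tfrac12)(v-\gamma_{l+1}).
$$
Moreover,
$$
\int q_l(p_{l+1}-\tfrac12)^2\le\frac14\int\frac{(q_{l+1}-q_l)^2}{q_{l+1}+q_l}\le\frac12\int(\sqrt{q_{l+1}}-\sqrt{q_l})^2\le\frac12\mathrm{KL}(q_l\|q_{l+1}).
$$
Likewise $\int q_l(p_l-\frac12)^2\le\frac12\mathrm{KL}(q_l\|q_{l-1})$. These two divergences sum to $J_l$. Since $o_l,o_{l+1}\le q_l$, Cauchy–Schwarz gives
$$
\Omega_l(\gamma_{l+1}-\gamma_l)^2\le\frac{J_l}{2\Omega_l}(O_l+O_{l+1})\le\frac{4e}{\varrho_l^2}(O_l+O_{l+1}).
$$

Write $\{i,j\}=\{l,l+1\}$ with $g_i\le g_j$. Then
$$
w_{l+1}-w_l=(g_{l+1}-g_l)(v-\gamma_j)-g_i(\gamma_{l+1}-\gamma_l).
$$
Here $(g_{l+1}-g_l)^2\le4g_j$ and $g_i\le4\varrho_l^2$. The $l$-th term is therefore at most
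$$
8g_jO_j+32e\,g_i(O_l+O_{l+1})\le95(g_lO_l+g_{l+1}O_{l+1}).
$$
Summing over $l$ gives $V\le4W+190W\le200W$. ∎

### D.3 Proof of Corollary 5.3

For $t$ in the cell $[(l-1)/m,l/m]$, log-concavity gives $o_l\le\min(q_{l-1},q_l)\le q_t$. Hence $O_l(v)\le\mathrm{Var}_t(v)$. Also $R_l/m\le r(t)+2/m$ on this cell. It follows that
$$
G_m(v)\le2G(v)+8m^{-3}\sum_lO_l(v).
$$

Take any $a,b$ in (2), and let $\beta_l$ be the least-squares slope of $b$ on the cell. Projecting onto the centered linear function of $t$ gives
$$
\int_{\text{cell}}(tv-a-b)^2dt\ge\frac{(v-\beta_l)^2}{12m^3}.
$$
Using $q_t\ge o_l$ again, we get $I(v)\ge\sum_lO_l(v)/(12m^3)$. Theorems 5.1 and 5.2 now give $I_m\le CI$.

The lower bound on $I$ follows from Theorem 5.1 and Proposition 3.2(4).

If $A''\ge L^2$, then $J(t,h)\ge L^2h^2$ and $r\le1/L$. With $y$ the midpoint of the cell,
$$
o_l\le\tfrac12\sqrt{q_{l-1}q_l}=\tfrac12e^{-J(y,1/(2m))/2}q_y\le\tfrac12e^{-L^2/(8m^2)}q_y .
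$$
The last claim follows from Theorem 5.2. ∎

## E Proofs of Theorems 5.5 and 5.6

### E.1 Curvature and Gradient Variance

For independent observations $(t,x)$ and $(t',x')$, put $z=(t-t')Du$. Define the symmetric kernels

$$
\Xi_v=\mathrm{sgn}(t-t')\,\varphi'(z)\,Dv,\qquad Q_v=|t-t'|\,\varphi''(z)\,(Dv)^2 .
$$

Their pair averages are the first two derivatives of $\hat{\mathcal L}$ at $u$ in the direction $v$. Let $H(v)=\mathbb EQ_v$ and $\xi_v(t,x)=\mathbb E[\Xi_v\mid t,x]$.

**Lemma E.1.** For every path and every direction $v$,

$$
\mathbb E\,\Xi_v=0,\qquad \tfrac1{540}I(v)\le H(v)\le5G(v),\qquad \mathbb E\,\xi_v^2\le C\,G(v),
$$

and $\mathbb E[|t-t'|\varphi''(z)]\le\frac52\rho$. In particular, $H(v)\ge c\,G(v)$ by Theorem 5.1.

*Proof.* Let $y=(t+t')/2$ and $h=|t-t'|/2$. Then
$$
q_t(x)\,q_{t'}(x')=e^{-J(y,h)}e^{z/2}\,q_y(x)\,q_y(x').
$$
Also $e^{z/2}\varphi'(z)=-1/\{2\cosh(z/2)\}$ and $\varphi''(z)=1/\{4\cosh^2(z/2)\}$. Exchanging $x$ and $x'$ changes the signs of $z$ and $Dv$. This gives $\mathbb E[\Xi_v\mid t,t']=0$ and

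$$
\mathbb E[\Xi_v^2\mid t,t']=\mathbb E[\varphi''(z)(Dv)^2\mid t,t']=\Pi(y,h):=e^{-J(y,h)}\,\mathbb E_y^{\otimes2}\frac{(Dv)^2}{4\cosh(hDu)} .
$$

In particular, $\Pi(y,h)\le\frac12e^{-J(y,h)}\mathrm{Var}_y(v)$. A change of variables gives

$$
H(v)=8\int_0^1\int_0^{y\wedge(1-y)}h\,\Pi(y,h)\,dh\,dy. \tag{12}
$$

*Upper bounds.* By Proposition 3.2(3), $\int_0^{y\wedge(1-y)}he^{-J}dh\le(\frac12+\frac2e)r(y)^2\le\frac54r(y)^2$. Hence $H(v)\le5G(v)$. Replacing $(Dv)^2$ by 1 in the same calculation gives the bound $\frac52\rho$.

*Lower bound on $H$.* Let $\mathcal T_y=\{x':|s_y(x')|\le2/r(y)\}$. By Chebyshev's inequality and Proposition 3.2(2), this set has $q_y$-probability at least $\frac12$. So $\gamma(y)=\mathbb E_y[v\mid\mathcal T_y]$ is bounded, and for every $x$,
$$
\int_{\mathcal T_y}(v(x)-v(x'))^2q_y(x')\,\nu(dx')\ge\tfrac12(v(x)-\gamma(y))^2 .
$$
In (12), keep only $x'\in\mathcal T_y$ and $h\le M(y,x)/2$. On this region Lemma C.1 gives $h\le r(y)$, so $J\le1$. It also gives $h|Du|\le h|s_y(x)|+h|s_y(x')|\le\frac52$. Therefore
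$$
H(v)\ge\frac1{8e\cosh(5/2)}\int_0^1\mathbb E_y\big[M^2(v-\gamma(y))^2\big]dy\ge\frac{I(v)}{540},
$$
where the last step uses (8).

*Gradient variance.* Proposition 3.2(3) implies $J(y,h)\ge h/r(y)-1$ for all admissible $h$. By the inequalities of Minkowski and Jensen,
$$
\|\xi_v(t,\cdot)\|_{L^2(q_t)}\le\int_0^1\sqrt{\mathbb E[\Xi_v^2\mid t,t']}\,dt'
\le C\int_0^1e^{-|t-y|/(2r(y))}\sqrt{\mathrm{Var}_y(v)}\,dy .
$$
Integrate against any $\eta\ge0$ supported on $[0,1]$ with $\|\eta\|_2=1$. By (F2) and Cauchy–Schwarz, the result is at most
$$
C\int_0^1\eta^*(y)\,r(y)\sqrt{\mathrm{Var}_y(v)}\,dy\le C\sqrt{G(v)} .
$$
Taking the supremum over $\eta$ gives $\mathbb E\xi_v^2\le CG(v)$. ∎

We also need a deterministic expansion. Since $|\varphi'''|\le\varphi''$,

$$
e^{-|a|}\varphi''(z)\le\varphi''(z+a)\le e^{|a|}\varphi''(z). \tag{13}
$$

Integrate twice, and use $e^{-a}+a-1\ge a^2/(2+a)$ for $a\ge0$. For $\mathrm{osc}(v)\le B$, this gives

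$$
\frac{U_nQ_v}{2+B}\le\hat{\mathcal L}(u+v)-\hat{\mathcal L}(u)-U_n\Xi_v\le\frac{e^B}2\,U_nQ_v . \tag{14}
$$

### E.2 Proof of Theorem 5.5

We have $G(f_j)\le\rho$, and so $\kappa\le1$. The conditions on $\lambda$ then imply $n\rho\ge y$.

The gradient kernels $\Xi_{f_j}$ are centered and bounded by 2. By Lemma E.1, their conditional means have variance at most $C\rho$. The Hessian kernels $|t-t'|\varphi''(z)Df_iDf_j$ are bounded in absolute value by $4|t-t'|\varphi''(z)\le1$. Their second moments are therefore at most $10\rho$.

Apply (F1) to these kernels, of which there are at most $2k^2$. If $C_0$ is large enough, then with probability at least $1-\delta$, every pair average is within $\lambda/2$ of its mean. We work on this event.

Let $\Delta=\hat\alpha-\alpha^*$ and $v=\langle\Delta,f\rangle$, so that $\mathrm{osc}(v)\le2\|\Delta\|_1$. The optimality of $\hat\alpha$ and (14) give
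$$
0\le\frac{U_nQ_v}{2+2\|\Delta\|_1}\le\frac\lambda2\big(3\|\Delta_S\|_1-\|\Delta_{S^c}\|_1\big).
$$
So $\Delta$ lies in the cone of Assumption 5.4, and $\|\Delta\|_1\le4\sqrt{|S|}\|\Delta\|_2$. By Lemma E.1 and the upper bound on $\lambda$,
$$
U_nQ_v\ge H(v)-\tfrac\lambda2\|\Delta\|_1^2\ge c\,\kappa\rho\|\Delta\|_2^2 .
$$
Combining the last two displays,
$$
c\,\kappa\rho\|\Delta\|_2\le3\lambda\sqrt{|S|}+12\lambda|S|\,\|\Delta\|_2 .
$$
For large $C_0$, the last term is at most half the left side. This proves the error bound.

For the asymptotic claim, fix $\Delta$ and let $v=\langle\Delta,f\rangle$. By (13) and the law of large numbers for U-statistics,
$$
n\{\hat{\mathcal L}(u+v/\sqrt n)-\hat{\mathcal L}(u)\}=\sqrt n\,U_n\Xi_v+\tfrac12H(v)+o_P(1).
$$
The left side is convex in $\Delta$, and $\mathbf H$ is positive definite. The convexity argument of Pollard (1991) and the central limit theorem for U-statistics give
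$$
\sqrt n(\hat\alpha-\alpha^*)\Rightarrow\mathcal N(0,\,4\mathbf H^{-1}\mathbf Z\mathbf H^{-1}),
$$
where $\mathbf Z$ is the covariance matrix of $(\xi_{f_j})_j$. Lemma E.1 gives $\mathbf Z\preceq C\mathbf H$ and $\mathbf H^{-1}\preceq540\,\mathbf I^{-1}$. ∎

### E.3 Proof of Theorem 5.6

Let $\epsilon=\log(8|\mathcal U|/\delta)/n$. For each $v\in\mathcal U-u$, put $b=\max\{1,\mathrm{osc}(v)\}\le B$. Then $|\Xi_v|\le b$ and $0\le Q_v\le b^2$, so $\mathbb EQ_v^2\le b^2H(v)$.

By (F1) and Lemma E.1, with probability at least $1-\delta$, all these $v$ satisfy
$$
|U_n\Xi_v|\le C\big(\sqrt{G(v)\epsilon}+b\epsilon\big),\qquad |U_nQ_v-H(v)|\le\tfrac12H(v)+Cb^2\epsilon .
$$
Insert these bounds into (14) and use $cG\le H\le5G$. For $v=\hat u-u$, the inequality of arithmetic and geometric means gives
$$
\hat{\mathcal L}(\hat u)-\hat{\mathcal L}(u)\ge\frac cB\,G(\hat u-u)-CB\epsilon .
$$
For $v=\bar u-u$ we have $b=1$, so
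$$
\hat{\mathcal L}(\bar u)-\hat{\mathcal L}(u)\le C\{G(\bar u-u)+\epsilon\}.
$$
The theorem follows from $\hat{\mathcal L}(\hat u)\le\hat{\mathcal L}(\bar u)$. ∎

## F Proof of Theorem 5.7

**Part 1.** Take $\chi=tv-a-b$ from Appendix C.1, with $\gamma(t)=\mathbb E_tv$, if $m=\infty$. Take it from Appendix D.1 otherwise. In both cases $\mathbb E\chi^2\le200\,G_m(v)$. The centering values $\gamma$ are averages of $v$, so $|\chi|\le\mathrm{osc}(v)\le1$.

Set $\nu_v=e^{-a}\nu$. Since $a$ and $v$ are bounded, the path $(\nu_v,u+v)$ satisfies Assumption 3.1. The term $b(t)$ cancels on normalization, so
$$
\frac{dP_v}{dP}=\frac{e^\chi}{\mathbb E_te^\chi}\in[e^{-2},e^2].
$$
The Kullback–Leibler divergence is at most the chi-squared divergence. Therefore
$$
\mathrm{KL}(P_v\|P)\le\mathbb E\,\frac{\mathrm{Var}_t(e^\chi)}{(\mathbb E_te^\chi)^2}\le e^4\,\mathbb E\chi^2\le C\,G_m(v).
$$
For small $c$, the hypothesis gives $n\,\mathrm{KL}(P_{v_i}\|P)\le0.1\log N$. By (F3), the error probability is at least $0.9-\log2/\log3>1/4$.

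**Part 2.** Take the vectors of (F4) with $j=|S|$, and multiply them by
$$
\epsilon=\Big\{\frac{c_1\log(k/|S|)}{\Lambda n\rho}\Big\}^{1/2}
$$
to obtain $\Delta_1,\dots,\Delta_N$. If $c_1\le\frac14$, then $\|\Delta_i\|_1=|S|\epsilon\le\frac12$. So $v_i=\langle\Delta_i,f\rangle$ has oscillation at most 1.

Also $G(v_i)\le c_1|S|\log(k/|S|)/n$, so Part 1 applies when $c_1$ is a small enough absolute constant. The $\Delta_i$ are separated by at least $\epsilon\sqrt{|S|/2}$ in Euclidean norm. An estimator whose error is less than half this distance identifies $i$. By Part 1, for some $i$ this fails with probability at least $1/4$. ∎
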